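\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exponential Locality and Turnpikes in Wasserstein Distributionally Robust Linear-Quadratic Control with Temporally Correlated Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-horizon linear-quadratic control against an adversary who chooses the joint law of the whole disturbance sequence and pays $\lambda$ times its squared 2-Wasserstein distance from a nominal product law. The Riccati recursion of the stagewise model is not available here, and the optimal affine policy comes from a semidefinite program that couples all stages. We treat time-varying systems with state or output feedback, under uniform stabilizability, detectability, and noise nondegeneracy conditions. Whenever $\lambda$ exceeds the squared $H_\infty$ level by a fixed margin, we prove that this policy has exponentially fading memory and exponentially small sensitivity to the data of distant stages, uniformly in the horizon $N$. At or below that level, every affine policy has infinite cost. For Gaussian nominal laws, the policy is optimal among all causal policies. For time-invariant data, we obtain exponential turnpike estimates for the policy, the closed-loop laws, and the value, with the infinite-horizon frequency-domain controller as the reference. If the $H_\infty$ level is nonzero and the terminal weight is at most the LQR cost matrix, the policy and trajectory estimates extend to balls of radius $\theta\sqrt N$, for every $\theta>0$ and large $N$, with an $O(1/N)$ shift of the reference. Finally, subproblems of length $O(\log(1/\epsilon))$ solve the penalized problem to accuracy $\epsilon$ per stage.
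\end{abstract}

\section{Introduction}

\subsection{Background}

A distributionally robust controller hedges against errors in a nominal disturbance law. When the errors are measured in the Wasserstein distance, the adversary can be charged in two ways. In the \emph{stagewise} model, it pays at each stage for moving the conditional law of the next disturbance \cite{Yang,KimYang}. In the \emph{trajectory} model, it pays once for moving the joint law of the entire sequence \cite{Hajar,KarginRegret,Nylof}. The second model is the ordinary Wasserstein robust problem for the disturbance vector, and it is used to protect against misspecified temporal correlations.

Wu and Ji \cite{WuJi} proposed turnpike theory as a way to remove the computational burden of long horizons. For the stagewise penalty, they showed that the optimal means and covariances stay exponentially close to static references outside two boundary layers. They then built a nearly optimal policy that is stationary on most of the horizon. Their analysis rests on a Riccati recursion, which also solves that model exactly in $O(N)$ operations.

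The burden is much heavier in the trajectory model. The optimal affine policy feeds back the whole history, so it has order $N^2$ coefficients. The worst-case transport map lets each disturbance depend on future nominal samples. Both are determined by one semidefinite program. For the analogous filtering problem, the interior-point bound in \cite{KarginKalman} is of order $N^6$. This paper shows that the solution of this global program is nevertheless local in time, at every penalty above the finiteness threshold.

\subsection{Related work}

Affine policies are optimal for Gaussian nominal laws and temporally independent ambiguity \cite{Taskesen}. Nyl\"of, Kuhn, Lygeros, and Ferrari-Trecate \cite{Nylof} proved their optimality in the trajectory model, for output feedback and elliptical nominal laws, and gave a Frank--Wolfe algorithm for a fixed horizon. Hajar, Kargin, Malik, and Hassibi \cite{Hajar,KarginRegret,KarginKalman} minimize the limiting average cost over time-invariant controllers or filters. They derive frequency-domain optimality conditions and show that the optimizer is in general nonrational. These are the closest works. To our knowledge, convergence of the finite-horizon optimizers to the stationary one has not been established, nor have horizon-uniform bounds on their memory or sensitivity.

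Exponential turnpike estimates are usually derived from hyperbolicity of a Hamiltonian system \cite{TrelatZuazua} or from exponential decay of sensitivity \cite{Grune,Shin}. We follow the second route. Its standard form needs an optimality system with local couplings and uniformly bounded derivatives. Here the derivatives contain the resolvent $(\lambda I-T^\top T)^{-1}$ of the unknown closed-loop map $T$. Neither its boundedness nor its locality is known in advance, and proving them is the main difficulty.

We do so through positive definite matrix completion. The maximum-determinant completion of a band has a banded inverse \cite{DymGohberg}. Our objective is a weighted trace of the inverse, whose optimality condition does not give that conclusion. We borrow the decay of inverses of localized matrices \cite{Demko,Jaffard}, the exponential weights of Combes and Thomas \cite{CombesThomas}, and the use of a symmetry parameter to prove analyticity \cite{Angenent}. Our local energy bounds are modeled on Caccioppoli estimates for elliptic equations.

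\subsection{Contributions}

The control results hold under Assumptions~\ref{ass:system} and~\ref{ass:penalty} below. They concern the optimal affine policy, which is optimal among all causal policies when the nominal law is Gaussian.

\begin{itemize}
\item {\it Regularity of optimal completions.} For exponentially localized, uniformly feasible data, a trace-inverse optimal completion of the off-diagonal blocks is uniformly positive definite and exponentially localized. The pattern of free entries is arbitrary (Theorem~\ref{thm:completion}).

\item {\it Fading memory and decay of sensitivity.} For time-varying systems and uncentered nominal laws, the optimal policy and the worst-case transport map are exponentially localized. A change in the data at one stage has an exponentially small effect at distant stages (Theorems~\ref{thm:memory} and~\ref{thm:sensitivity}). The penalty may exceed the squared $H_\infty$ level by any fixed margin.

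\item {\it Turnpike estimates.} For time-invariant data, the policy and the closed-loop process approach stationary references exponentially fast away from the endpoints. The value is affine in $N$ up to an exponentially small error (Theorem~\ref{thm:turnpike}).

\item {\it Wasserstein balls.} For time-invariant data and large $N$, the policy and trajectory estimates extend to balls below a critical radius. This radius is infinite if the $H_\infty$ level is nonzero and the terminal weight is at most the LQR cost matrix (Theorem~\ref{thm:ball}).

\item {\it A moving-window policy.} For large $q$, subproblems with at most $2q+1$ stages give a loss per stage that is exponentially small in $q$. For time-invariant data, at most $2q+3$ subproblems are needed, whatever the horizon (Proposition~\ref{prop:window}).
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:problem} states the problem and the main estimates. Section~\ref{sec:policy} reduces the problem to matrix completion and establishes fading memory. Section~\ref{sec:sensitivity} treats sensitivity. Section~\ref{sec:turnpike} contains the turnpike and approximation results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

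\section{Problem formulation and main result}\label{sec:problem}

\subsection{System model}

On a horizon $\I=\{t_0,\dots,t_1-1\}$ with $N=t_1-t_0$ stages, consider
\begin{equation}\label{eq:system}
x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t,\qquad y_t=\Gamma_tx_t+D_tw_t,\qquad x_{t_0}=x^0 .
\end{equation}
All signals have fixed finite dimensions, and $x^0$ is known. The vector $w_t$ collects process and measurement noise. A policy $\pi$ specifies $u_t$ as a Borel function of $(y_s)_{s<t}$. For symmetric weights $Q_t,Q_f\succeq0$ and $R_t\succ0$, set
\[
z_t=(Q_t^{1/2}x_t,R_t^{1/2}u_t)\quad(t\in\I),\qquad z_{t_1}=(Q_f^{1/2}x_{t_1},0).
\]
Symbols without a time index denote stacked vectors, so the quadratic cost is $\|z\|^2$.

The nominal law of $w$ is $\nu=\bigotimes_{t\in\I}\nu_t$. Each $\nu_t$ has mean $d_t$ and covariance $\Sigma_t$, and it may be an empirical measure. Put $\Sigma=\diag(\Sigma_t)$. Fix $C_0\ge1$ and $\rho_0\in(0,1)$. We call a matrix sequence $(Y_t)$ \emph{stable} if $\|Y_{t-1}\cdots Y_s\|\le C_0\rho_0^{t-s}$ for $t_0\le s\le t\le t_1$.

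\begin{assumption}\label{ass:system}
The coefficients, the weights, $d_t$, $\Sigma_t$, $x^0$, and the gains below have norm at most $C_0$. Moreover:
\begin{enumerate}
\item $R_t$, $\Sigma_t$, and $D_tD_t^\top$ are bounded below by $C_0^{-1}I$.
\item There are gains $K_t,K_t^\circ$ such that $A_t+B_tK_t$ and $A_t+K_t^\circ Q_t^{1/2}$ are stable.
\item One of the following holds.
\begin{itemize}
\item[(S)] $\Gamma_t=0$ and $\Xi_t=L_tD_t$ for some gains $L_t$.
\item[(O)] There are gains $L_t,L_t^\circ$ such that $A_t-L_t\Gamma_t$ and $A_t+\Xi_tL_t^\circ$ are stable and $\Gamma_t+D_tL_t^\circ=0$.
\end{itemize}
\end{enumerate}
\end{assumption}

\begin{remark}
Case (S) is state feedback when $\ker D_t=\ker\Xi_t$, and disturbance feedback when $D_t=I$. Case (O) is output feedback. With separate process and measurement noises, it asks for detectability from $y$ and stabilizability by the process noise. We do not need the condition $BR^{-1}B^\top\succeq\lambda^{-1}\Xi\Xi^\top$ used in \cite{KimYang,WuJi}. Unlike those papers, we need nonsingular $\Sigma_t$.
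\end{remark}

\subsection{Wasserstein-penalized minimax formulation}

For $\lambda>0$, define
\begin{equation}\label{eq:problem}
J_\lambda(\pi)=\sup_{\mu}\big\{\E_\mu\|z\|^2-\lambda W_2^2(\mu,\nu)\big\},\qquad
V_N(\lambda)=\inf_{\pi\ \mathrm{affine}}J_\lambda(\pi).
\end{equation}
Here $\mu$ ranges over all laws of $w$ with finite second moment, and $W_2$ is taken with respect to the Euclidean norm of the stacked vector. Let $\gamma$ be the finite-horizon $H_\infty$ level: the least induced norm of $w\mapsto z$ over linear policies, with $x^0=0$.

\begin{assumption}\label{ass:penalty}
For a fixed $\varepsilon_0>0$, the penalty satisfies $\gamma^2+\varepsilon_0\le\lambda\le1/\varepsilon_0$.
\end{assumption}

The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. Unless stated otherwise, they depend only on the dimensions and on $C_0,\rho_0,\varepsilon_0$. They never depend on the horizon.

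\subsection{Main result in brief}

Under Assumptions~\ref{ass:system} and~\ref{ass:penalty}, the optimal affine policy is
\[
u_t=K_t\wh x_t+k_t+\sum_{s<t}\Theta_{ts}\eta_s,
\]
where $\wh x$ and $\eta$ are the state and the innovation of a fixed observer. If a second instance satisfies the same assumptions and its data differ by $\omega_\tau$ at stage $\tau$, then
\[
\|\Theta_{ts}\|\le C\rho^{t-s},\qquad
\|\Theta_{ts}-\Theta'_{ts}\|\le C\sum_{\tau\in\mathbb Z}\rho^{|t-\tau|+|\tau-s|}\omega_\tau .
\]
The two instances may have different horizons. For time-invariant data on $\{0,\dots,N-1\}$ and $\lambda>\sup_N\gamma^2$, there is a law $\mu^e$, independent of $N$, such that the worst-case closed loop satisfies
\[
W_2\big(\operatorname{law}(x_t^*),\mu^e\big)\le C(\rho^t+\rho^{N-t}).
\]

\section{Optimal policy and matrix completion}\label{sec:policy}

\subsection{Localized matrices}

Rows and columns of our matrices are labeled by times, with boundedly many coordinates per time. We write $Y_{ts}$ for the block at times $(t,s)$ and $\langle X,Y\rangle=\tr(X^\top Y)$. We call $Y$ \emph{localized} if $\|Y_{ts}\|\le C\rho^{|t-s|}$. By the Schur test, such a matrix has operator norm at most $C$. The following lemma is classical \cite{Demko,Jaffard}.

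\begin{lemma}\label{lem:inverse}
Let $\beta\in\{1/2,1\}$. Consider finite matrices labeled by points of $\mathbb Z$ or $\mathbb Z^2$, with boundedly many coordinates per point. The bound $\|Y_{pp'}\|\le Ce^{-c|p-p'|^\beta}$ is preserved under products. It is also preserved under inversion if $\|Y^{-1}\|\le C$. The new constants do not depend on the size of the matrices.
\end{lemma}

\begin{proof}
For products, apply the triangle inequality for $|\cdot|^\beta$ to half of the exponent, and sum the other half. For the inverse, fix $p_0$ and let $E=\diag(e^{\kappa|p-p_0|^\beta})$. For small $\kappa$, the Schur test gives $\|EYE^{-1}-Y\|\le C\kappa$. Hence $\|EY^{-1}E^{-1}\|\le C$ for a fixed $\kappa>0$. Now read off the columns labeled $p_0$.
\end{proof}

We use the standard observer-based Youla parametrization
\begin{equation}\label{eq:observer}
\wh x_{t+1}=A_t\wh x_t+B_tu_t+L_t\eta_t,\quad \wh x_{t_0}=x^0,\qquad
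\eta_t=y_t-\Gamma_t\wh x_t,\qquad u_t=K_t\wh x_t+v_t .
\end{equation}
Under a given policy, the histories of $y$ and $\eta$ determine each other recursively. Policies therefore correspond to strictly causal maps $\eta\mapsto v$. Affine policies correspond to $v=k+\Theta\eta$ with $\Theta$ strictly block lower triangular.

\begin{lemma}\label{lem:youla}
Under Assumption~\ref{ass:system},
\[
z=z^0+Gw+Fv,\qquad \eta=Hw,
\]
where $G,F,H$ are localized and block lower triangular, $\|z_t^0\|\le C\rho^{t-t_0}$, $F^\top F\succeq cI$, and $HH^\top\succeq cI$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:youla}.
\end{proof}

\subsection{Optimal solutions}

Write $T=G+F\Theta H$, so that $\gamma=\min_\Theta\|T\|$. Let $P_F=I-F(F^\top F)^{-1}F^\top$. Since $P_FG=P_FT$ for every $\Theta$, we have $\|P_FG\|\le\gamma$. For $\lambda>\gamma^2$, define
\begin{equation}\label{eq:means}
\begin{gathered}
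\bar z=(I-\lambda^{-1}P_FGG^\top P_F)^{-1}P_F(z^0+Gd),\\
\bar w=d+\lambda^{-1}G^\top\bar z,\qquad
\bar v=-(F^\top F)^{-1}F^\top(z^0+G\bar w).
\end{gathered}
\end{equation}
Then $F^\top\bar z=0$ and $\bar z=P_F(z^0+G\bar w)=z^0+G\bar w+F\bar v$. The next proposition is a penalized form of known saddle-point results \cite{Hajar,Nylof}. We prove it because later arguments use the identities in the proof.

\begin{proposition}\label{prop:saddle}
Let Assumption~\ref{ass:system} hold. If $0<\lambda\le\gamma^2$, then $J_\lambda(\pi)=\infty$ for every affine policy. If $\lambda>\gamma^2$, the following statements hold.
\begin{enumerate}
\item The problem
\begin{equation}\label{eq:trace}
\min\big\{\tr(\Sigma S):\ \Theta\text{ strictly block lower triangular},\ \|T\|^2<\lambda\big\},\qquad S:=(\lambda I-T^\top T)^{-1},
\end{equation}
has a unique minimizer $\Theta$. The unique optimal affine policy $\pi^*$ is $v=k+\Theta\eta$ with $k=\bar v-\Theta H\bar w$.
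\item A worst-case law for $\pi^*$ is the law of
\begin{equation}\label{eq:wstar}
w^*=\bar w+\lambda S(\wh w-d),\qquad \wh w\sim\nu .
\end{equation}
\item If $\nu$ is Gaussian, then $\pi^*$ minimizes $J_\lambda$ over all policies.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:saddle}.
\end{proof}

From now on, $\Theta,T,S$ refer to the optimizer. The closed loop generated by $\pi^*$ and $w^*$ has the form
\begin{equation}\label{eq:xi}
\xi_t^*:=(x_t^*,u_t^*,w_t^*)=\bar\xi_t+\sum_{s\in\I}\Phi_{ts}(\wh w_s-d_s),
\end{equation}
with $u_{t_1}^*=0$ and $w_{t_1}^*=0$.

\begin{remark}
The vectors \eqref{eq:means} do not depend on $\Theta$ or $\Sigma$. They describe the stationary point of the deterministic function $\|z\|^2-\lambda\|w-d\|^2$. In terms of the mean state $m_t$ and the adjoint $p_t=Q_tm_t+A_t^\top p_{t+1}$, $p_{t_1}=Q_fm_{t_1}$, stationarity reads
\[
\bar u_t=-R_t^{-1}B_t^\top p_{t+1},\qquad \bar w_t=d_t+\lambda^{-1}\Xi_t^\top p_{t+1}.
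\]
These are the mean equations of \cite{WuJi}. The new difficulty lies entirely in \eqref{eq:trace}.
\end{remark}

\subsection{Uniform bounds and fading memory}

The optimal value of \eqref{eq:trace} is of order $N$, which by itself gives only $\|S\|=O(N)$. The following theorem removes this dependence on $N$.

Split the coordinates into two groups, and write $Y^{11},Y^{12},Y^{21},Y^{22}$ for the corresponding blocks. Fix a symmetric set of entries inside the two off-diagonal blocks. Let $\X$ be the space of all matrices, symmetric or not, supported on this set. Let $\Pi$ be the coordinate projection onto $\X$.

\begin{theorem}\label{thm:completion}
Let $M\succ0$ and $\bS=\diag(\bS^{11},0)$ be real and symmetric. Set $Z=M^{-1}$ and $\Psi=Z\bS Z$. Suppose that
\begin{enumerate}
\item[(a)] $M-M_\circ\in\X$ for a symmetric localized matrix $M_\circ$;
\item[(b)] $\bS$ is localized and $\bS^{11}\succeq cI$;
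\item[(c)] $\Pi\Psi=0$;
\item[(d)] some symmetric $M_+\in M_\circ+\X$ satisfies $M_+\succeq cI$.
\end{enumerate}
Then $\|Z\|\le C$, and $M$, $Z$, and $\Psi$ are localized. The constants depend only on those in (a), (b), (d) and on the number of coordinates per time.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:completion}.
\end{proof}

Condition (c) is the first-order condition for minimizing $\tr(\bS M^{-1})$ over the completions of $M_\circ$. The proof uses the fact that $\X$ is invariant under multiplication by diagonal matrices. Testing (c) with diagonal weights bounds the diagonal of $\Psi$. Testing it with double commutators controls the off-diagonal part of $Z^{11}$ and bounds $\|Z\|$. Conjugation by complex diagonal weights then gives exponential decay.

\begin{theorem}\label{thm:memory}
Under Assumptions~\ref{ass:system} and~\ref{ass:penalty}, we have $\lambda I-T^\top T\succeq cI$ and
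\[
\|\Theta_{ts}\|+\|T_{ts}\|+\|S_{ts}\|+\|\Phi_{ts}\|\le C\rho^{|t-s|},\qquad \|k_t\|+\|\bar\xi_t\|\le C .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

\section{Exponential decay of sensitivity}\label{sec:sensitivity}

To compare instances with different horizons, extend all vectors and matrices by zero to $\mathbb Z$. The data at a stage $t\in\I$ form the tuple
\[
\mathfrak d_t=(1,\lambda,A_t,B_t,\Xi_t,\Gamma_t,D_t,K_t,L_t,Q_t^{1/2},R_t^{1/2},d_t,\Sigma_t).
\]
These entries are zero for $t\notin\I$. We append two further entries, $x^0\mathbf 1_{\{t=t_0\}}$ and $Q_f^{1/2}\mathbf 1_{\{t=t_1\}}$. For a second instance, marked by primes, let $\omega_t=\|\mathfrak d_t-\mathfrak d_t'\|$.

\begin{theorem}\label{thm:sensitivity}
Let two instances of the same dimensions satisfy Assumptions~\ref{ass:system} and~\ref{ass:penalty}, both in case (S) or both in case (O). Then, for all $t,s\in\mathbb Z$,
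\begin{align}
\|Y_{ts}-Y'_{ts}\|&\le C\sum_{\tau\in\mathbb Z}\rho^{|t-\tau|+|\tau-s|}\omega_\tau,&&Y\in\{\Theta,T,S,\Phi\},\label{eq:sens-matrix}\\
\|h_t-h'_t\|&\le C\sum_{\tau\in\mathbb Z}\rho^{|t-\tau|}\omega_\tau,&&h\in\{k,\bar\xi\}.\label{eq:sens-vector}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sensitivity}.
\end{proof}

The perturbation need not be small. It may remove stages, change the plant, or replace the disturbance samples.

\section{Turnpike estimates and approximation}\label{sec:turnpike}

\subsection{Policy, trajectory, and value turnpikes}

We call the data \emph{time-invariant} if the coefficients, gains, stage weights, and $\nu_t$ do not depend on $t$, if $x^0$ and $Q_f$ are fixed, and if Assumption~\ref{ass:system} holds on all horizons with the same constants. Take $\I=\{0,\dots,N-1\}$, write $\gamma_N$ for its $H_\infty$ level, and set
\[
\lambda_c=\sup_N\gamma_N^2 .
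\]
This number is finite because $\gamma_N\le\|G\|\le C$. Deleting the first block row and column of a closed-loop map gives a closed-loop map with one stage fewer. Hence $\gamma_N$ is nondecreasing. By Proposition~\ref{prop:saddle}, if $0<\lambda<\lambda_c$, then $V_N(\lambda)=\infty$ for all large $N$.

Let $(\wh w_t)_{t\in\mathbb Z}$ be independent with law $\nu_0$, and use these variables in \eqref{eq:xi}. Let $\mathsf G,\mathsf F,\mathsf H$ be the transfer functions corresponding to $G,F,H$.

\begin{theorem}\label{thm:turnpike}
Let the data be time-invariant and $\lambda>\lambda_c$. There are vectors $k^e,\bar\xi^e$, numbers $V^e,V^b$, and matrices $(\Theta_j^e)_{j\ge1}$, $(\Phi_j^e)_{j\in\mathbb Z}$ of norm at most $C\rho^{|j|}$, with the following properties. The constants are uniform for $\lambda$ in compact subsets of $(\lambda_c,\infty)$.
\begin{enumerate}
\item For $0\le t<N$ and $0\le s<t$,
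\[
\|\Theta_{ts}-\Theta^e_{t-s}\|\le C(\rho^{t+s}+\rho^{2N-t-s}),\qquad \|k_t-k^e\|\le C(\rho^t+\rho^{N-t}).
\]
\item The stationary process $\xi_t^e=\bar\xi^e+\sum_j\Phi_j^e(\wh w_{t-j}-d_0)$ satisfies, for $0\le t\le N$,
\[
W_2\big(\operatorname{law}(\xi_t^*),\operatorname{law}(\xi_0^e)\big)\le\big(\E\|\xi_t^*-\xi_t^e\|^2\big)^{1/2}\le C(\rho^t+\rho^{N-t}).
\]
\item $|V_N(\lambda)-NV^e-V^b|\le C\rho^N$.
\item The transfer function $\sum_{j\ge1}\Theta_j^ee^{-ij\vartheta}$ is the unique minimizer of
\begin{equation}\label{eq:frequency}
\int_0^{2\pi}\tr\big[\Sigma_0(\lambda I-\mathsf T^*\mathsf T)^{-1}\big]\,d\vartheta,\qquad \mathsf T=\mathsf G+\mathsf F\mathsf Y\mathsf H,
\end{equation}
over strictly causal $\mathsf Y\in H^\infty$ with $\|\mathsf T(\vartheta)\|^2<\lambda$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:turnpike}.
\end{proof}

Statement 2 concerns the actual closed-loop laws, also for empirical data, and it implies mean and covariance turnpikes. Problem \eqref{eq:frequency} is the fixed-multiplier frequency-domain problem of \cite{Hajar}, written for our information pattern and nominal covariance.

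\subsection{Wasserstein balls}

For time-invariant data and $\theta>0$, consider
\begin{equation}\label{eq:ball}
V_N^{\rm ball}(\theta)=\inf_{\pi\ \mathrm{affine}}\ \sup_{W_2(\mu,\nu)\le\theta\sqrt N}\E_\mu\|z\|^2 .
\end{equation}
For $\lambda>\lambda_c$, let $\W_N(\lambda)=\E\|w^*-\wh w\|^2$. We show below that $\W(\lambda)=\lim_N\W_N(\lambda)/N$ exists and is nonincreasing. Define $\theta_c^2=\lim_{\lambda\downarrow\lambda_c}\W(\lambda)\in[0,\infty]$. Let $x^\top P_{\rm lq}x$ be the optimal disturbance-free infinite-horizon cost from the state $x$.

\begin{theorem}\label{thm:ball}
Let the data be time-invariant.
\begin{enumerate}
\item For $0<\theta<\theta_c$, there is a unique $\lambda_\theta>\lambda_c$ with $\W(\lambda_\theta)=\theta^2$. For all large $N$, there is $\lambda_N$ with $|\lambda_N-\lambda_\theta|\le C/N$ such that $\pi^*$ and the law of $w^*$ at penalty $\lambda_N$ form a saddle point of \eqref{eq:ball}. For Gaussian $\nu$, this remains true when all policies are allowed.

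Consequently, this saddle point satisfies Theorem~\ref{thm:memory} and statements 1 and 2 of Theorem~\ref{thm:turnpike}, with the references at $\lambda_N$. These references differ from those at $\lambda_\theta$ by $O(1/N)$. The constants may depend on $\theta$ and on the data.
\item If $\lambda_c>0$ and $Q_f\preceq P_{\rm lq}$, then $\theta_c=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

The condition on $Q_f$ covers the usual choices: zero, the stage weight, and $P_{\rm lq}$.

\subsection{Approximation using moving windows with error estimation}

We return to time-varying data. Fix $q\ge1$. For each $t\in\I$, solve the penalized problem on the window $\I\cap[t-q,t+q]$. Keep the initial state $x^0$ if the window contains $t_0$, and use zero otherwise. Keep the terminal weight $Q_f$ if the window contains $t_1-1$, and use zero otherwise. Denote the solution by $(k^{[t]},\Theta^{[t]})$. Define $\pi^{(q)}$ by \eqref{eq:observer} and
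\[
v_t=k_t^{[t]}+\sum_{\max\{t_0,t-q\}\le s<t}\Theta_{ts}^{[t]}\eta_s .
\]
Given $\lambda$ and the gains, this policy needs the data only $q$ stages ahead.

\begin{proposition}\label{prop:window}
Under Assumptions~\ref{ass:system} and~\ref{ass:penalty}, the policy $\pi^{(q)}$ is well defined. There is $q_0$, independent of $N$, such that for $q\ge q_0$,
\[
0\le J_\lambda(\pi^{(q)})-V_N(\lambda)\le CN\rho^{2q}.
\]
In the setting of Theorem~\ref{thm:ball}(1), if $\pi^{(q)}$ is designed with $\lambda_\theta$, its worst-case cost over the ball exceeds $V_N^{\rm ball}(\theta)$ by at most $C(N\rho^{2q}+1/N)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

For the penalized problem, a loss $\epsilon$ per stage thus requires $q=O(\log(1/\epsilon))$, and a total loss $\epsilon$ requires $q=O(\log(N/\epsilon))$. For time-invariant data, all windows that contain neither endpoint give the same problem. At most $2q+3$ problems must then be solved.

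\section{Conclusion}\label{sec:conclusion}

Under uniform stabilizability, detectability, and nondegeneracy conditions, the optimal affine policy for the trajectory Wasserstein penalty is exponentially local in time whenever the penalty stays above the squared $H_\infty$ level by a fixed margin. For time-invariant data, this connects the finite-horizon semidefinite programs with the frequency-domain theory. For time-varying data, it replaces one large program by short ones.

Several cases are not covered. We give no explicit dependence of the constants on the dimensions or the margin, and we do not treat $\lambda=\lambda_c$ or singular nominal covariances. For non-Gaussian nominal laws, we make no claim about nonlinear policies. Finally, the proof of Theorem~\ref{thm:completion} uses that time is one-dimensional, so spatially distributed systems would need a further argument.

\appendices

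\section{Proofs in Section~\ref{sec:policy}}

\subsection{Proof of Lemma~\ref{lem:youla}}\label{app:youla}

\begin{proof}
The error $e=x-\wh x$ starts at zero, and
\begin{equation}\label{eq:recursions}
\begin{aligned}
e_{t+1}&=(A_t-L_t\Gamma_t)e_t+(\Xi_t-L_tD_t)w_t,&\eta_t&=\Gamma_te_t+D_tw_t,\\
x_{t+1}&=(A_t+B_tK_t)x_t+B_t(v_t-K_te_t)+\Xi_tw_t,\quad&u_t&=K_t(x_t-e_t)+v_t .
\end{aligned}
\end{equation}
In case (S), $e=0$. In case (O), the first recursion is stable. The second is stable in both cases. This gives the representation and the decay bounds.

Take $x^0=0$ and $w=0$, so that $z=Fv$. From
\[
x_{t+1}=(A_t+K_t^\circ Q_t^{1/2})x_t-K_t^\circ Q_t^{1/2}x_t+B_tu_t
\]
we obtain $\|x\|\le C\|z\|$. Hence $\|v\|\le\|u\|+C\|x\|\le C\|Fv\|$.

In case (S), $H=\diag(D_t)$. In case (O), fix any vector $\eta$ and choose $w_t=L_t^\circ e_t+D_t^\dagger\eta_t$, where $D_t^\dagger=D_t^\top(D_tD_t^\top)^{-1}$. Then $Hw=\eta$ and
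\[
e_{t+1}=(A_t+\Xi_tL_t^\circ)e_t+(\Xi_tD_t^\dagger-L_t)\eta_t .
\]
Thus $\|w\|\le C\|\eta\|$. So $H$ has a bounded right inverse, and $HH^\top\succeq cI$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

\begin{proof}
For a square-integrable $w$ defined jointly with $\wh w\sim\nu$, put
\[
\J_\lambda(\pi,w)=\E\|z(\pi,w)\|^2-\lambda\E\|w-\wh w\|^2 .
\]
By the definition of $W_2$, $J_\lambda(\pi)=\sup_w\J_\lambda(\pi,w)$.

Suppose an affine policy has $\|T\|^2\ge\lambda$, and let $h$ be a unit top right singular vector of $T$. The variable $g=h^\top T^\top z(\pi,\wh w)$ has variance $\|T\|^4h^\top\Sigma h>0$. For $w=\wh w+\alpha gh$, we have $\J_\lambda(\pi,w)\ge2\alpha\E g^2$, which tends to infinity with $\alpha$. This proves the first assertion.

Let $\lambda>\gamma^2$. The feasible set of \eqref{eq:trace} is nonempty and open, and it is bounded by Lemma~\ref{lem:youla}. The objective tends to infinity at its boundary. Hence a minimizer exists. Differentiation shows that any minimizer satisfies
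\begin{equation}\label{eq:foc}
(F^\top TS\Sigma SH^\top)_{ts}=0\qquad(t>s).
\end{equation}
Define $\pi^*$ and $w^*$ from this minimizer. Then $z^*:=z(\pi^*,w^*)=\bar z+T(w^*-\bar w)$. Since $T^\top\bar z=G^\top\bar z$ and $T^\top TS=\lambda S-I$,
\begin{equation}\label{eq:wfoc}
T^\top z^*=G^\top P_F(z^0+G\bar w)+T^\top T(w^*-\bar w)=\lambda(w^*-\wh w).
\end{equation}
Expanding the square gives, for every $w$,
\begin{equation}\label{eq:saddle1}
\J_\lambda(\pi^*,w)=\J_\lambda(\pi^*,w^*)-\E\big[(w-w^*)^\top S^{-1}(w-w^*)\big].
\end{equation}

For another policy $\pi$, we have $z(\pi,w^*)-z^*=F(v-v^*)$, where $v_t-v_t^*$ is a function of $((Hw^*)_s)_{s<t}$. The vector $(F^\top z^*)_t$ has mean zero. By \eqref{eq:foc}, it is uncorrelated with these innovations. Hence, for affine $\pi$,
\begin{equation}\label{eq:saddle2}
\J_\lambda(\pi,w^*)=\J_\lambda(\pi^*,w^*)+\E\|z(\pi,w^*)-z^*\|^2 .
\end{equation}
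If $\nu$ is Gaussian, then $(F^\top z^*)_t$ is independent of these innovations. In that case \eqref{eq:saddle2} holds for every policy, both sides being infinite if $v\notin L^2$.

Identities \eqref{eq:saddle1} and \eqref{eq:saddle2} prove the optimality statements. Since $F$ is injective and $Hw^*$ has positive definite covariance, the last term in \eqref{eq:saddle2} is positive for every affine $\pi\ne\pi^*$. The optimal affine policy is therefore unique, and so is the minimizer of \eqref{eq:trace}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:completion}}\label{app:completion}

In this subsection, $S=Z^{11}$ and $a_t=\tr\Psi_{tt}$. A real sequence $\phi$ acts as the diagonal matrix that multiplies all coordinates at time $t$ by $\phi_t$. Put $\delta Y=\phi Y-Y\phi$, so that $(\delta Y)_{ts}=(\phi_t-\phi_s)Y_{ts}$. The map $\delta$ satisfies the product rule and preserves $\X$. By the Cauchy--Schwarz inequality,
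\begin{equation}\label{eq:dirichlet}
\sum_{t,s}(\phi_t-\phi_s)^2\rho^{|t-s|}\le C\sum_{t\in\mathbb Z}(\phi_{t+1}-\phi_t)^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Assume only (a)--(c) of Theorem~\ref{thm:completion}. Then $\|S_{ts}\|_F\le Ca_t^{1/2}$ and
\begin{equation}\label{eq:energy}
\|S^{-1/2}\delta S\|_F^2\le C\sum_{t,s}(\phi_t-\phi_s)^2\rho^{|t-s|}(1+a_t),
\end{equation}
where the sum runs over the times that label $M$.
\end{lemma}

\begin{proof}
Since $\Psi^{11}=S\bS^{11}S\succeq cS^2$, we have $\sum_s\|S_{ts}\|_F^2\le Ca_t$. This is the first claim. Applying $\delta$ twice to $Z=M^{-1}$ gives
\[
\delta^2Z=2(\delta Z)M(\delta Z)-Z(\delta^2M)Z .
\]
Multiply by $\bS$ and take the trace. The matrix $\delta Z$ is skew-symmetric, and $\langle\bS,\delta^2Z\rangle=\langle\delta^2\bS,Z\rangle$. By (a) and (c), $\langle\delta^2M,\Psi\rangle=\langle\delta^2M_\circ,\Psi\rangle$. Therefore
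\[
2\|M^{1/2}(\delta Z)\bS^{1/2}\|_F^2=-\langle\delta^2\bS^{11},S\rangle-\langle\delta^2M_\circ,\Psi\rangle .
\]
The Schur complement formula gives $M\succeq\diag(S^{-1},0)$. So the left side is at least $c\|S^{-1/2}\delta S\|_F^2$. On the right side, use the localization of $\bS$ and $M_\circ$, the first claim, and $\|\Psi_{ts}\|_F\le(a_t+a_s)/2$, which holds because $\Psi\succeq0$.
\end{proof}

\begin{lemma}\label{lem:coercive}
For $i=1,2$, let $Z_i\succeq cI$, $\Psi_i\succeq0$, and $\Psi_i^{11}\succeq cI$. If $X^{11}=0$ and $X^{22}=0$, then
\[
\langle X,Z_1X\Psi_1+\Psi_2XZ_2\rangle\ge c^2\|X\|_F^2 .
\]
\end{lemma}

\begin{proof}
The two terms are at least $c\tr(X^\top X\Psi_1)$ and $c\tr(XX^\top\Psi_2)$. The matrices $X^\top X$ and $XX^\top$ are block diagonal and positive semidefinite. Keeping only their first blocks gives $c^2\|X^{21}\|_F^2$ and $c^2\|X^{12}\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
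Every positive semidefinite element of $M_\circ+\X$ is bounded above by $2\diag(M_\circ^{11},M_\circ^{22})$. Hence $\|M\|+\|M_+\|\le C$, $Z\succeq cI$, and $\Psi^{11}\succeq cI$. Put $r=\|S\|\ge c$. Since $M^{22}=M_+^{22}\succeq cI$, block inversion gives $\|Z\|\le Cr$.

\emph{Step 1: a localized feasible point.}
The Fej\'er kernel $f_{ts}=(1-|t-s|/\ell)_+$ is positive semidefinite and has unit diagonal. By the Schur product theorem, the entrywise product satisfies $f\odot M_+\succeq cI$. The Schur test gives $\|M_\circ-f\odot M_\circ\|\le C/\ell$. For a fixed large $\ell$, the matrix
\[
M_1=M_\circ+f\odot(M_+-M_\circ)
\]
is therefore localized, belongs to $M_\circ+\X$, and satisfies $M_1\succeq cI$.

\emph{Step 2: the diagonal of $\Psi$.}
Fix $\tau$, and let $\phi_t=e^{-\kappa|t-\tau|}$ and $Y=Z\bS^{1/2}$. Then $\Psi=YY^\top$ and $MY=\bS^{1/2}$. Since $\phi^2(M-M_1)\in\X$, condition (c) gives
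\[
\langle\phi Y,(\phi M_1\phi^{-1})\phi Y\rangle=\tr(\phi^2M_1\Psi)=\tr(\phi^2M\Psi)=\langle\phi Y,\phi\bS^{1/2}\rangle .
\]
For small $\kappa$, we have $\|\phi M_1\phi^{-1}-M_1\|\le C\kappa$. Fix $\kappa$ so that the left side is at least $c\|\phi Y\|_F^2$. Then $\|\phi Y\|_F\le C\|\phi\bS^{1/2}\|_F\le C$. Since $\phi_\tau=1$, we obtain $a_\tau\le C$ for every $\tau$.

\emph{Step 3: the norm of $Z$.}
By Step 2, \eqref{eq:dirichlet}, and Lemma~\ref{lem:energy}, we have $\|S_{tt}\|\le C$ and, for every $\phi$,
\begin{equation}\label{eq:commutator}
\|\delta S\|_F^2\le Cr\sum_t(\phi_{t+1}-\phi_t)^2 .
\end{equation}
For $\ell=1,2,4,\dots$, let $S^{(\ell)}$ retain the blocks of $S$ with $\ell\le|t-s|<2\ell$. Partition $\mathbb Z$ into intervals of $\ell$ integers. For one such interval $\Lambda$, let $\Lambda^+$ be its $2\ell$-neighborhood. Choose $\phi$ with slope $1/\ell$ on $\Lambda^+$ and constant on either side of it. The sum in \eqref{eq:commutator} is at most $5/\ell$, and $|\phi_t-\phi_s|\ge1$ on the retained blocks with $t\in\Lambda$.

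Thus the rows of $S^{(\ell)}$ in $\Lambda$ have squared Frobenius norm at most $Cr/\ell$. They involve only columns in $\Lambda^+$, and each integer lies in at most five of the sets $\Lambda^+$. It follows that $\|S^{(\ell)}\|^2\le Cr/\ell$. Summing over $\ell$ gives $r\le C+C\sqrt r$. Hence $r\le C$ and $\|Z\|\le C$.

\emph{Step 4: analytic continuation.}
On $\X$, define $\mathcal LX=\Pi(ZX\Psi+\Psi XZ)$. By Lemma~\ref{lem:coercive}, $\mathcal L^{-1}$ is bounded by $C$ in the Frobenius norm. Now allow complex matrices. Call a submultiplicative norm $\|\cdot\|_\star$ \emph{admissible} if $\Pi$, $\mathcal L^{-1}$, and left and right multiplication by $Z$ and by $\bS$ are bounded by $C$ in that norm. By Step 3, the Frobenius norm is admissible.

For $\zeta\in\mathbb C$, write $Y^{[\zeta]}=e^{\zeta\phi}Ye^{-\zeta\phi}$. We claim that, for an admissible norm, there is $b>0$, depending only on these bounds, such that
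\begin{equation}\label{eq:continuation}
\sup_{|\zeta|\le\zeta_0}\Big(\|M_\circ^{[\zeta]}-M_\circ\|_\star+\|\bS^{[\zeta]}-\bS\|_\star\Big)\le b^2
\quad\Longrightarrow\quad
\sup_{|\zeta|\le\zeta_0}\|M^{[\zeta]}-M\|_\star\le1 .
\end{equation}
To prove this, put $E_1=M_\circ^{[\zeta]}-M_\circ$ and $E_2=\bS^{[\zeta]}-\bS$. Consider the equation
\begin{equation}\label{eq:perturbed}
\Pi\big[(M+E_1+X)^{-1}(\bS+E_2)(M+E_1+X)^{-1}\big]=0,\qquad X\in\X .
\end{equation}
Expand both inverses in Neumann series around $Z$. The constant term vanishes by (c), so the equation becomes $\mathcal LX=\mathcal N(X,\zeta)$. Every term of $\mathcal N$ contains $E_1$, or $E_2$, or at least two factors $X$. On the ball $\|X\|_\star\le b$, with $b$ small, we therefore have $\|\mathcal N\|_\star\le Cb^2$, and $\mathcal N$ is $Cb$-Lipschitz in $X$.

Fix $b\le1/2$ so that $\mathcal L^{-1}\mathcal N$ is a contraction of this ball. Its fixed point $X(\zeta)$ is continuous on the closed disc and holomorphic inside, since it is a uniform limit of iterates with these properties. On the other hand,
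\[
X_1(\zeta)=(M-M_\circ)^{[\zeta]}-(M-M_\circ)\in\X
\]
is entire. It solves \eqref{eq:perturbed}, whose left side becomes $\Pi(\Psi^{[\zeta]})=(\Pi\Psi)^{[\zeta]}=0$. Since $X_1(0)=0$, it lies in the ball for $\zeta$ near zero, and it equals $X(\zeta)$ there. By the identity theorem, $X_1=X$ on the whole disc. Thus $\|M^{[\zeta]}-M\|_\star\le b+b^2\le1$, which proves \eqref{eq:continuation}.

\emph{Step 5: stretched exponential decay.}
Fix times $s'<t'$, let $\ell=t'-s'$, and take $\phi_t=\min\{\max\{t,s'\},t'\}$. We have
\[
|e^{\zeta(\phi_t-\phi_s)}-1|\le|\zeta|\,|\phi_t-\phi_s|\,e^{|\zeta||t-s|}.
\]
For $|\zeta|\le c$, localization and \eqref{eq:dirichlet} give $\|E_1\|_F+\|E_2\|_F\le C|\zeta|\sqrt\ell$. Apply \eqref{eq:continuation} in the Frobenius norm with $\zeta_0=c/\sqrt\ell$. The block $(t',s')$ at $\zeta=\zeta_0$ gives $(e^{c\sqrt\ell}-1)\|M_{t's'}\|\le1$. By symmetry,
\[
\|M_{ts}\|\le Ce^{-c\sqrt{|t-s|}}\qquad\text{for all }t,s .
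\]

\emph{Step 6: exponential decay.}
By Lemma~\ref{lem:inverse} with $\beta=1/2$, the matrices $Z$ and $\Psi$ obey bounds of the same form. Regard $\mathcal L$ as a matrix labeled by pairs of times. Its entries between $(t,s)$ and $(t',s')$ are at most $C\exp(-c\sqrt{|t-t'|}-c\sqrt{|s-s'|})$. By Lemma~\ref{lem:inverse} on $\mathbb Z^2$, the entries of $\mathcal L^{-1}$ are bounded by a fixed summable function of $(t-t',s-s')$. Young's convolution inequality now shows that the submultiplicative norm
\[
\|X\|_\star=\sum_{j\in\mathbb Z}\max_{t-s=j}\|X_{ts}\|_F
\]
is admissible. Take $\phi_t=t$. Localization gives $\|E_1\|_\star+\|E_2\|_\star\le C|\zeta|$ for $|\zeta|\le c$. So \eqref{eq:continuation} applies with a fixed $\zeta_0>0$, and $(e^{\zeta_0|t-s|}-1)\|M_{ts}\|\le1$. Hence $M$ is localized. By Lemma~\ref{lem:inverse}, so are $Z$ and $\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

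\begin{proof}
Put the coordinates of $w$ and $\eta$ in the first group, and those of $z$ and $v$ in the second. Define
\begin{equation}\label{eq:dilation}
M=\begin{bmatrix}\lambda I&-T^\top\\-T&I\end{bmatrix},\quad
\bS=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\quad
U=\begin{bmatrix}H^\top&0\\0&F\end{bmatrix},\quad
X=\begin{bmatrix}0&\Theta^\top\\\Theta&0\end{bmatrix}.
\end{equation}
Then $M=M_G-UXU^\top\succ0$, where $M_G$ is $M$ with $G$ in place of $T$. For $Z=M^{-1}$ and $\Psi=Z\bS Z$, we have $Z^{11}=S$ and $\Psi^{21}=TS\Sigma S$. Let $\X$ and $\Pi$ correspond to the entries that $X$ is allowed to occupy. Condition \eqref{eq:foc} becomes
\begin{equation}\label{eq:foc2}
\Pi(U^\top\Psi U)=0 .
\end{equation}

We remove $U$ by a congruence. Since $U^\top U\succeq cI$, the matrices
\[
P_U=I-U(U^\top U)^{-1}U^\top,\qquad \wt U=\begin{bmatrix}U&P_U\\0&U^\top\end{bmatrix}
\]
are localized. The matrix $\wt U$ is square, and $\wt U^\top\wt U=\diag(U^\top U,P_U+UU^\top)\succeq cI$. Its inverse is therefore localized. Like $U$, it does not mix the two groups. Let $I_\eta$ be the projection of $(\eta,v)$ onto $\eta$, and set
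\begin{equation}\label{eq:augmented}
\wt M=\wt U^{-1}\diag(M,I)\wt U^{-\top},\qquad \wt\bS=\wt U^{-1}\diag(\bS,I_\eta)\wt U^{-\top}.
\end{equation}

We check the hypotheses of Theorem~\ref{thm:completion}, with $\X$ placed in the leading block. The identity
\[
\wt M=\wt U^{-1}\diag(M_G,I)\wt U^{-\top}-\diag(X,0)
\]
gives (a). Condition (b) follows from $\Sigma\succeq cI$. Next,
\[
\wt\Psi:=\wt M^{-1}\wt\bS\wt M^{-1}=\wt U^\top\diag(\Psi,I_\eta)\wt U
\]
has leading block $U^\top\Psi U$, so \eqref{eq:foc2} gives (c). For later use, note that the constants in (a) and (b) depend on an upper bound for $\lambda$, but not on $\lambda-\gamma^2$. Finally, a parameter with $\|T\|=\gamma$ makes the first matrix in \eqref{eq:dilation} at least $\varepsilon_0(1+\lambda)^{-1}I$. This gives (d).

By Theorem~\ref{thm:completion}, $\wt M$ and $\wt M^{-1}$ are localized. Hence so are $X$, $M$, $Z$, and $\Psi$. This proves the claims about $\Theta,T,S$. By Lemma~\ref{lem:inverse} and $\|P_FG\|\le\gamma$, all matrices in \eqref{eq:means} are localized. The claims about $k,\bar\xi,\Phi$ follow from \eqref{eq:means}, \eqref{eq:wstar}, and \eqref{eq:recursions}.
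\end{proof}

\section{Proof in Section~\ref{sec:sensitivity}}\label{app:sensitivity}

\begin{proof}[Proof of Theorem~\ref{thm:sensitivity}]
Write $Y\approx Y'$ if $Y-Y'$ satisfies a bound of the form \eqref{eq:sens-matrix}. For vectors, use \eqref{eq:sens-vector}. Summing geometric series, and increasing $\rho$, shows that $\approx$ is preserved under multiplication by localized matrices. Also, if $Y\approx0$ and $h$ has bounded blocks, then $Yh\approx0$.

Let $\mathbf 1$ and $\mathbf 1'$ be the identity matrices of the two instances, extended by zero. They differ only at times within distance one of a time $\tau$ with $\omega_\tau\ge1$. Hence $\mathbf 1\approx\mathbf 1'$, and $\Pi Y\approx\Pi'Y$ for every localized $Y$. If $Y$ and $Y'$ have localized inverses on their own coordinates, then
\begin{equation}\label{eq:resolvent}
Y'^{-1}(Y'-Y)Y^{-1}=\mathbf 1'Y^{-1}-Y'^{-1}\mathbf 1\approx Y^{-1}-Y'^{-1}.
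\end{equation}
So $\approx$ is preserved under such inversions. Solving a stable recursion in \eqref{eq:recursions} amounts to inverting a block bidiagonal matrix with localized inverse. It follows that $G\approx G'$, $F\approx F'$, $H\approx H'$, and $z^0\approx(z^0)'$.

Use the notation \eqref{eq:dilation} for both instances. All matrices involved are localized by Appendix~\ref{app:memory}. Let $Y=X-\Pi X'\in\X$ and $\Delta=UYU^\top$. Then $X-X'\approx Y$ and $M'-M\approx\Delta$. By \eqref{eq:resolvent}, $Z-Z'\approx Z'\Delta Z$. Therefore
\[
\Psi-\Psi'\approx(Z-Z')\bS Z+Z'\bS'(Z-Z')\approx Z'\Delta\Psi+\Psi'\Delta Z .
\]
Extend $Z'$ and $\Psi'$ by the identity on the coordinates that belong only to the first instance. Call the results $Z''\approx Z'$ and $\Psi''\approx\Psi'$. On $\X$, define
\[
\mathcal KY=\Pi\big[U^\top\big(Z''UYU^\top\Psi+\Psi''UYU^\top Z\big)U\big].
\]
Condition \eqref{eq:foc2} for both instances gives
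\[
\mathcal KY\approx\Pi(U^\top\Psi U)-\Pi'(U'^\top\Psi'U')=0 .
\]

For any $Y_1\in\X$, the matrix $UY_1U^\top$ is supported on the coordinates of the first instance. Its two diagonal group blocks vanish, and its Frobenius norm is at least $c\|Y_1\|_F$. Lemma~\ref{lem:coercive}, applied on those coordinates, gives $\langle Y_1,\mathcal KY_1\rangle\ge c\|Y_1\|_F^2$. Thus $\|\mathcal K^{-1}\|\le C$.

The entries of $\mathcal K$ between $(t,s)$ and $(t',s')$ are at most $C\rho^{|t-t'|+|s-s'|}$. By Lemma~\ref{lem:inverse}, the same holds for $\mathcal K^{-1}$. Hence
\[
\|Y_{ts}\|\le C\sum_{t',s',\tau}\rho^{|t-t'|+|s-s'|+|t'-\tau|+|\tau-s'|}\omega_\tau
\le C\sum_\tau\rho^{(|t-\tau|+|\tau-s|)/2}\omega_\tau .
\]
So $X\approx X'$. This implies $\Theta\approx\Theta'$, $T\approx T'$, and $Z\approx Z'$, and in particular $S\approx S'$. The quantities $k,\bar\xi,\Phi$ are obtained from these matrices and the data by the products and inversions in \eqref{eq:means}, \eqref{eq:wstar}, and \eqref{eq:recursions}. The rules above give their estimates.
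\end{proof}

\section{Proofs in Section~\ref{sec:turnpike}}

\subsection{Proof of Theorem~\ref{thm:turnpike}}\label{app:turnpike}

\begin{proof}
For $\lambda$ in a compact subset of $(\lambda_c,\infty)$, Assumption~\ref{ass:penalty} holds on every horizon with one $\varepsilon_0$. If two horizons contain $\{-j,\dots,j\}$, their data agree at all $|\tau|<j$. By Theorem~\ref{thm:sensitivity}, every block of $\Theta,T,S,\Phi,k,\bar\xi$ converges as $t_0\to-\infty$ and $t_1\to\infty$. Shifting the horizon does not change the limits. The limiting matrices are therefore block Toeplitz, and the limiting vectors are constant. They define the references and inherit the bounds of Theorem~\ref{thm:memory}.

Compare $\{0,\dots,N-1\}$ with growing horizons. In the limit, \eqref{eq:sens-matrix} and \eqref{eq:sens-vector} hold with $\omega_\tau=0$ for $0<\tau<N$ and $\omega_\tau\le C$ otherwise. This proves statement 1. It also gives
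\[
\|\bar\xi_t-\bar\xi^e\|+\sum_{s\in\mathbb Z}\|\Phi_{ts}-\Phi^e_{t-s}\|\le C(\rho^t+\rho^{N-t}),
\]
which proves statement 2.

For statement 3, write $V_N=\sum_{t=0}^Ng_t^N$, where
\[
g_t^N=\E\|z_t^*\|^2-\lambda\E\|w_t^*-\wh w_t\|^2
\]
and the second term is omitted at $t=N$. Each term is quadratic in $\bar\xi_t$ and in row $t$ of $\Phi$, so it obeys \eqref{eq:sens-vector}. Compare $\{0,\dots,N\}$ with $\{0,\dots,N-1\}$ and with $\{1,\dots,N\}$. This gives
\[
|g_t^{N+1}-g_t^N|\le C\rho^{N-t},\qquad |g_t^{N+1}-g_{t-1}^N|\le C\rho^t .
\]
Let $j=\lfloor N/2\rfloor$. Use the first bound for $t<j$ and the second for $t>j$. The remaining term is $g_j^{N+1}=V^e+O(\rho^{N/2})$, where $V^e$ is the same expression for the stationary process. Hence $V_{N+1}-V_N=V^e+O(\rho^{N/2})$. Summing proves statement 3.

For statement 4, uniform localization lets us pass to the limit in matrix products. Let $\mathsf M\succ0$ be the symbol of the limit of $M$ in \eqref{eq:dilation}. Put $\mathsf Z=\mathsf M^{-1}$ and $\bS_0=\diag(\Sigma_0,0)$. A competitor has a symbol $\mathsf M+\Delta\succ0$, and pointwise
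\[
\tr\big[\bS_0(\mathsf M+\Delta)^{-1}\big]=\tr(\bS_0\mathsf Z)-\tr(\mathsf Z\bS_0\mathsf Z\Delta)+\|(\mathsf M+\Delta)^{-1/2}\Delta\mathsf Z\bS_0^{1/2}\|_F^2 .
\]
The middle term integrates to zero, by Parseval's identity and the limit of \eqref{eq:foc}. The last term is nonnegative. It vanishes only if $\Delta^{21}\mathsf Z^{11}\Sigma_0^{1/2}=0$, that is, only if $\Delta^{21}=0$. Since $\mathsf F^*\mathsf F\succeq cI$ and $\mathsf H\mathsf H^*\succeq cI$, the two parameters then coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\begin{proof}
By Theorem~\ref{thm:turnpike}(2),
\begin{equation}\label{eq:transport}
\W_N(\lambda)=N\W(\lambda)+O(1)
\end{equation}
locally uniformly in $\lambda>\lambda_c$. By Theorem~\ref{thm:sensitivity} with $\omega_t\le|\lambda-\lambda'|$, the functions $\W_N/N$ and $\W$ and all the references are locally Lipschitz in $\lambda$. Let $\pi^0$ be the policy $v=0$. By \eqref{eq:saddle2},
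\[
0\le V_N(\lambda)\le\J_\lambda(\pi^0,w^*)\le C(N+\W_N(\lambda))-\lambda\W_N(\lambda),
\]
with $C$ independent of $\lambda$. Hence $\W(\lambda)\to0$ as $\lambda\to\infty$.

\emph{Monotonicity.}
Take $\lambda<\lambda'$ in a compact subset of $(\lambda_c,\infty)$. Let $(\pi,w)$ and $(\pi',w')$ be the two solutions, built from the same $\wh w$. Put
\[
\alpha^2=\E\|w-w'\|^2+\|T-T'\|_F^2 .
\]
By Theorem~\ref{thm:memory}, $S^{-1}\succeq cI$ and $cI\preceq\operatorname{Cov}(w)\preceq CI$. So \eqref{eq:saddle1} and \eqref{eq:saddle2} give
\[
\J_\lambda(\pi',w)-\J_\lambda(\pi,w')\ge c\alpha^2,\qquad \J_{\lambda'}(\pi,w')-\J_{\lambda'}(\pi',w)\ge0 .
\]
Their sum is $(\lambda'-\lambda)(\W_N(\lambda)-\W_N(\lambda'))\ge c\alpha^2$.

The middle expression in \eqref{eq:wfoc} differs between the two solutions by at most $C\alpha$ in $L^2$. Since
\[
(\lambda'-\lambda)(w-\wh w)=\lambda'(w-w')+\lambda'(w'-\wh w)-\lambda(w-\wh w),
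\]
we obtain $(\lambda'-\lambda)^2\W_N(\lambda)\le C\alpha^2$. Combine the two bounds, divide by $N$, and pass to the limit:
\begin{equation}\label{eq:monotone}
\W(\lambda)-\W(\lambda')\ge c(\lambda'-\lambda)\W(\lambda).
\end{equation}

\emph{Statement 1.}
Continuity, the limit at infinity, and \eqref{eq:monotone} give a unique $\lambda_\theta$. By \eqref{eq:transport} and \eqref{eq:monotone}, the function $\W_N-N\theta^2$ changes sign on $[\lambda_\theta-C/N,\lambda_\theta+C/N]$ for a large $C$ and all large $N$. Let $\lambda_N$ be a zero in this interval. The law of the corresponding $w^*$ lies in the ball. For every $\mu$ in the ball, the cost of $\pi^*$ satisfies
\[
\E_\mu\|z\|^2\le V_N(\lambda_N)+\lambda_NN\theta^2=\E\|z^*\|^2 .
\]
Together with \eqref{eq:saddle2}, this is the saddle-point property. The remaining claims follow because $\lambda_N$ stays in a compact subset of $(\lambda_c,\infty)$.

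\emph{Statement 2.}
Suppose that $\theta_c<\infty$, and let $\lambda\in(\lambda_c,\lambda_c+1]$. In the rest of this proof, $C$ is independent of both $N$ and $\lambda$. Apply Lemma~\ref{lem:energy} to \eqref{eq:augmented} with $\phi_t=t$. This is allowed because that lemma does not use (d).

Let $E=\wt U^{11}$, $S_+=\diag(S,I)$, and $\wt S=(\wt M^{-1})^{11}=E^\top S_+E$. Since $\|T\|^2<\lambda$, we have $\tr\wt\Psi\le C(N+\tr S^2)$. Therefore
\[
\|\wt S^{-1/2}\delta\wt S\|_F^2\le C(N+\tr S^2).
\]
The matrices $E$, $E^{-1}$, $\delta E$, and $\wt S^{-1}$ have norm at most $C$. By the product rule, $\delta\wt S-E^\top(\delta S_+)E$ has Frobenius norm at most $C\|S_+\|_F$. Using $E\wt S^{-1}E^\top=S_+^{-1}$, we obtain
\[
\tr\big[(\delta S)^\top S^{-1}\delta S\big]\le C(N+\tr S^2).
\]
Divide by $N$ and let $N\to\infty$ with $\lambda$ fixed. By localization and the Toeplitz limits in Appendix~\ref{app:turnpike}, the normalized traces converge to averages of symbols. Let $\mathsf T$ be the optimal symbol in \eqref{eq:frequency}, and let $\mathsf S=(\lambda I-\mathsf T^*\mathsf T)^{-1}$, which is smooth. Then
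\[
\int_0^{2\pi}\|\mathsf S^{-1/2}\partial_\vartheta\mathsf S\|_F^2\,d\vartheta\le C\Big(1+\int_0^{2\pi}\tr\mathsf S^2\,d\vartheta\Big).
\]
By \eqref{eq:wstar},
\[
\frac1{2\pi}\int_0^{2\pi}\tr\big[\Sigma_0(\lambda\mathsf S-I)^2\big]\,d\vartheta\le\W(\lambda)\le\theta_c^2 .
\]
Since $\lambda>\lambda_c>0$, both $\int\tr\mathsf S^2$ and $\int\|\mathsf S^{-1/2}\partial_\vartheta\mathsf S\|_F^2$ are at most $C$. Moreover,
\[
|\partial_\vartheta\tr\mathsf S|\le(\tr\mathsf S)^{1/2}\|\mathsf S^{-1/2}\partial_\vartheta\mathsf S\|_F .
\]
So $\tr\mathsf S$ has bounded mean and bounded total variation. It follows that $\sup_\vartheta\tr\mathsf S\le C$, and hence $\|\mathsf T\|_\infty^2\le\lambda-1/C$.

Now use the policy $v_t=\sum_{0\le s<t}\Theta^e_{t-s}\eta_s$ for all $t\ge0$, with $x^0=0$ and with $w$ supported in $\{0,\dots,N-1\}$. Its cost from stage $N$ onward is at least $x_N^\top P_{\rm lq}x_N\ge x_N^\top Q_fx_N$. Its $N$-stage cost, including the terminal term, is therefore at most $\|\mathsf T\|_\infty^2\|w\|^2$. Thus $\gamma_N^2\le\lambda-1/C$ for all $N$. Letting $\lambda\downarrow\lambda_c$ gives $\lambda_c\le\lambda_c-1/C$, a contradiction.
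\end{proof}

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}

\begin{proof}
Restriction to an interval of times commutes with products of block lower triangular matrices. Hence the restriction of a closed-loop map to a window is a closed-loop map of the window problem. The terminal row is kept only if the window contains $t_1-1$. The $H_\infty$ level of every window is therefore at most $\gamma$, and each window satisfies both assumptions with the same constants.

The window centered at $t$ has $\omega_\tau=0$ for $|\tau-t|<q$. Let $k^{(q)},\Theta^{(q)},T_q$ be the coefficients and the closed-loop map of $\pi^{(q)}$. By Theorem~\ref{thm:sensitivity}, after increasing $\rho$,
\[
\|\Theta^{(q)}_{ts}-\Theta_{ts}\|\le C\rho^{q+|t-s|},\qquad \|k_t^{(q)}-k_t\|\le C\rho^q .
\]
Thus $\|T_q-T\|\le C\rho^q$. By Theorem~\ref{thm:memory}, $\lambda I-T_q^\top T_q\succeq cI$ for $q\ge q_0$, and $\E\|w^*\|^2+\E\|z^*\|^2\le CN$. The vector $g=z(\pi^{(q)},w^*)-z^*$ therefore satisfies $\E\|g\|^2\le CN\rho^{2q}$. For any square-integrable $h$, \eqref{eq:wfoc} and \eqref{eq:saddle2} give
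\begin{align*}
\J_\lambda(\pi^{(q)},w^*+h)-V_N(\lambda)
&=\E\|g\|^2+2\E\big[h^\top\big((T_q-T)^\top z^*+T_q^\top g\big)\big]-\E\big[h^\top(\lambda I-T_q^\top T_q)h\big]\\
&\le\E\|g\|^2+C\,\E\|(T_q-T)^\top z^*+T_q^\top g\|^2\le CN\rho^{2q}.
\end{align*}
Taking the supremum over $h$ proves the upper bound. The lower bound holds because $\pi^{(q)}$ is affine.

At $\lambda=\lambda_\theta$, the worst-case cost of $\pi^{(q)}$ over the ball is thus at most $V_N(\lambda_\theta)+\lambda_\theta N\theta^2+CN\rho^{2q}$. Let the adversary use the disturbance $w^*$ of penalty $\lambda_\theta$ in the problem with penalty $\lambda_N$. By \eqref{eq:saddle2},
\[
V_N^{\rm ball}(\theta)=V_N(\lambda_N)+\lambda_NN\theta^2
\ge V_N(\lambda_\theta)+\lambda_\theta N\theta^2+(\lambda_\theta-\lambda_N)\big(\W_N(\lambda_\theta)-N\theta^2\big).
\]
The last term is $O(1/N)$ by \eqref{eq:transport} and Theorem~\ref{thm:ball}.
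\end{proof}

\end{document}
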